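# Optimal Fast Rates for Nonstationary Weighted Risk Minimization over Arbitrary Weight Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under distribution drift, observations are often reweighted with weights chosen from the data, so guarantees must hold over a whole class of weights. Brock and Nagler (2026a) proved such a guarantee at the price of a metric entropy of the class. We determine the exact price. Our oracle inequality for mixing data replaces the entropy by an offset width of the weight class and needs no comparability of the marginal laws. A second form applies under sup-norm control. For every class of nonnegative weights and every mixing block length, both forms are minimax optimal up to numerical constants. Uniformity over all monotone weights, where the entropy bound is vacuous, turns out to be free. When the marginals are comparable but sup-norm control fails, weighted empirical risk minimization can be polynomially suboptimal. For this case we give a trimmed estimator that is optimal for independent data.

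## 1 Introduction

Suppose we learn a predictor from dependent observations $X_1,\dots,X_n$ whose laws change over time. A standard method is weighted empirical risk minimization (ERM):
$$\hat h_w\in\arg\min_{h\in\mathcal H_w}\sum_{t=1}^n w_tL(X_t,h).$$
Brock and Nagler (2026a), henceforth BN, split its out-of-sample excess risk into a deterministic drift error and a random learning error. Because $w$ is usually tuned on the same data, the learning error has to be controlled simultaneously over a class $\mathcal W$. How much does this uniformity cost?

The main theorem of BN bounds the learning error by a multiple of $r(\|w\|_2)^2\log^2(1/\delta)$ with probability $1-2\delta$. The squared rate must dominate an approximation error and satisfy
$$r^2\ge K_w\|w\|_2^2\Big(C_{\mathcal P}^2K_\rho+m_\beta B_{\mathcal W}\min\{2,C_{\mathcal P}r/C_\infty\}\Big).\tag{1}$$
Here $K_\rho$ and $m_\beta$ measure dependence, and $B_{\mathcal W}=\sup_w\|w\|_\infty/\|w\|_2^2$. The constant $C_{\mathcal P}$ compares $L_2$ norms across time, and $C_\infty$ compares them with the sup-norm. The complexity $K_w$ contains the $\ell_1$ entropy $\log N_1(\epsilon_{\mathcal W},\mathcal W)$ at a radius $\epsilon_{\mathcal W}\le\inf_w\|w\|_2^3$.

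This entropy is logarithmic for the usual one-parameter families. For the weights that merely decrease with the age of an observation, it is at least of order $n$, and (1) gives no rate.

### Contributions

**Optimal rates for the learning error.** Theorem 3.1 bounds the learning error of the same estimator by a fixed-weight term plus a width of $\mathcal W$. The confidence level enters through an additive $\log(1/\delta)$. The first form of the bound involves none of $C_{\mathcal P}$, $C_\infty$ and $B_{\mathcal W}$.

**Lower bounds for every weight class.** BN note that generic lower bounds are missing and prove one for a particular class of block weights. Theorem 3.4 shows that no procedure improves on Theorem 3.1 by more than a constant factor, whatever the class of nonnegative weights and the block length.

**Dependence control without a sup-norm condition.** Theorem 3.2 implies the theorem of BN, including signed weights. It also gives an iid-order leading term for a trimmed estimator when $C_\infty=0$.

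**Rates for large weight classes.** For example, take independent data and a finite, well-specified class $\mathcal H$ satisfying a Bernstein condition. Weighted ERM then has error of order at most $\|w\|_\infty\log(|\mathcal H|/\delta)$ simultaneously for all nondecreasing weights.

### Related work

The closest work is BN. Its sequel (Brock and Nagler, 2026b) refines the drift analysis and gives a bound of the same form relative to the best predictor in the class. Our setup allows either target. Kuznetsov and Mohri (2020) study learned weights through discrepancies. For stationary, unweighted data, Deb and Mukherjee (2024) and Ziemann et al. (2024) obtain fast rates under mixing, the latter under a norm equivalence.

Several of our tools are borrowed. Offset Rademacher averages of hypothesis classes were introduced to statistical learning by Liang et al. (2015). Related symmetrization and concentration results appear in Zhivotovskiy and Hanneke (2016) and Kanade et al. (2022). We index such an average by the weights instead. The second bound in Lemma A.1 is essentially due to Dilworth and Montgomery-Smith (1993).

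The trimmed estimator combines trimming and tournaments (Lugosi and Mendelson, 2020, 2021) with the idea of Bartl and Mendelson (2025) of summing robust estimates along a chain. Robust block estimates for mixing data appear in Lerasle and Oliveira (2011). The optimality of our estimator rests on the theorem of Bednorz and Latała (2014).

## 2 Setup and notation

Let $X_t$ take values in a Polish space and have law $P_t$. Weight vectors satisfy $\sum_tw_t=1$, and $P_w=\sum_tw_tP_t$. Predictors belong to a set $\mathcal F$, and each loss $L_h=L(\cdot,h)$ takes values in $[0,1]$. Let $h_w^*$ minimize $P_wL_h$ over $\mathcal F$, and let $\mathcal H_w\subset\mathcal F$. We assume that minimizers exist. The *learning error* of $h$ is
$$\mathcal E_w(h)=P_wL_h-P_wL_{h_w^*}.$$
The symbol $\lesssim$ and the letter $C$ refer to numerical constants.

**Dependence.** Let $\beta(k)$ be the largest total variation distance, over $t$, between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws. Let $\rho(k)$ be the supremum of the correlations between functions of $X_t$ and of $X_{t+k}$, and put $K_\rho=1+2\sum_{k\ge1}\rho(k)$.

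Fix $\delta\in(0,1/2]$ and an integer $m\ge1$ with $(n/m)\beta(m)\le\delta$. The smallest choice is $m_\beta$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_J$ of length $m$, the last possibly shorter. Write $j(t)$ for the block containing $t$.

**Size of one weight.** For $u\in\mathbb R^n$, let $\bar u_j=\sum_{t\in I_j}|u_t|$ and define
$$\|u\|_{(x)}=\max_{\substack{s\in[0,1]^J\\ \sum s_j\le x}}\sum_js_j\bar u_j,\qquad \|u\|_{[x]}=\max_{\substack{s\in[0,1]^J\\ \sum s_j^2\le x}}\sum_js_j\bar u_j .$$
For integer $x$, the first norm is the mass of the $x$ heaviest blocks. Replacing $x$ by $cx$, with $c\ge1$, increases either norm by a factor of at most $c$. Moreover,
$$\|u\|_{(x)}\le mx\|u\|_\infty,\qquad \|u\|_{(x)}\le\|u\|_{[x]}\le\sqrt{mx}\,\|u\|_2.\tag{2}$$

**Definition 2.1 (Widths of a class).** For $V\subset\mathbb R^n$, $a\in[-1,1]^n$ and $y\in\mathbb R^J$, put
$$S_v^a(y)=\sum_tv_ta_ty_{j(t)},\qquad Q_v^a=\sum_tv_ta_t^2,$$
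$$\Phi_a(y)=\sup_{v\in V}\big(|S_v^a(y)|-Q_v^a\big)_+,\qquad \Psi_a(y)=\sup_{v\in V}|S_v^a(y)|.$$
Let $\varepsilon$ be uniform on $\{-1,1\}^J$. The *offset width* and the *width* of $V$ are
$$\Lambda(V)=\sup_a\mathbb E\Phi_a(\varepsilon),\qquad \Gamma(V)=\sup_a\mathbb E\Psi_a(\varepsilon).$$

We use $\Lambda$ only for nonnegative vectors. Both widths depend only on $V$ and $m$. They are positively homogeneous and do not change when $V$ is replaced by $\operatorname{conv}(V\cup\{0\})$. For $m=1$, convexity in $a$ gives $\Gamma(V)=\mathbb E\sup_v|\langle v,\varepsilon\rangle|$.

A *rate function* is any map $\psi:\mathcal W\to(0,\infty)$. We write $\mathcal W/\psi=\{w/\psi(w):w\in\mathcal W\}$.

## 3 Optimal rates for the learning error

### 3.1 Assumptions

We measure hypothesis classes by sup-norm covers. Code lengths allow the class to vary with $w$.

**(H)** There are a countable set $\mathcal G$ of predictors, lengths $\ell(g)$ with $\sum_{g\in\mathcal G}e^{-\ell(g)}\le1$, and numbers $D_w\ge0$, $\nu_w\in[0,1]$ with the following property. For every $w\in\mathcal W$ and $h\in\mathcal H_w$, there is a *representative* $g\in\mathcal G$ with $\ell(g)\le D_w$ and $\|L_h-L_g\|_\infty\le\nu_w$.

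For a fixed class and radius, $D_w$ is the logarithm of a covering number. Set
$$x_w=D_w+\log(e/\delta),\qquad \operatorname{app}(w)=\inf_{h\in\mathcal H_w}\mathcal E_w(h)+\|w\|_1\nu_w.$$

We consider three increasingly strong versions of the Bernstein condition (Bartlett and Mendelson, 2006). Each is required for all $w\in\mathcal W$ and $h,h'\in\mathcal H_w$, with a constant $\kappa_i\ge1$.

**(B1)** $P_w(L_h-L_{h'})^2\le\kappa_1\{\mathcal E_w(h)+\mathcal E_w(h')\}$.

**(B2)** $\max_tP_t(L_h-L_{h'})^2\le\kappa_2\{\mathcal E_w(h)+\mathcal E_w(h')\}$.

**(B3)** $\|L_h-L_{h'}\|_\infty^2\le\kappa_3\{\mathcal E_w(h)+\mathcal E_w(h')\}$.

The constant $\kappa_3$ may depend on $w$, and $\kappa_3=\infty$ means that (B3) is not assumed. The Bernstein and Lipschitz assumptions of BN alone give (B1) with $\kappa_1=2$. Their comparability assumption then gives (B2) with $\kappa_2=2C_{\mathcal P}^2$. Their sup-norm assumption gives (B3) with $\kappa_3=2/C_\infty^2$.

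### 3.2 Main result

**Theorem 3.1.** *Assume (H) and fix a rate function $\psi$.*

*(i) If the weights are nonnegative and (B1) holds, then with probability at least $1-2\delta$,*
$$\forall w\in\mathcal W:\quad \mathcal E_w(\hat h_w)\lesssim\operatorname{app}(w)+\kappa_1\Big\{\|w\|_{(x_w)}+\Lambda(\mathcal W/\psi)\,\psi(w)\Big\}.$$

*(ii) If (B3) holds, then with probability at least $1-2\delta$,*
$$\forall w\in\mathcal W:\quad \mathcal E_w(\hat h_w)\lesssim\operatorname{app}(w)+\kappa_3\Big\{\|w\|_{[x_w]}^2+\Gamma\big(\mathcal W/\sqrt\psi\big)^2\,\psi(w)\Big\}.$$

In each bound, the first term in braces is the cost of learning with a single fixed weight. The second is the price of uniformity, and it depends on neither the hypothesis complexity nor $\log(1/\delta)$. The choice of $\psi$ decides how this price is shared among the weights.

**Proof idea.** We never discretize $\mathcal W$. For one pair of hypotheses, symmetrization reduces the deviation over all weights to $\Phi_a$ or $\Psi_a$. These are convex functions of the block signs, and their fluctuations at level $e^{-x}$ are governed by the two norms of Section 2. A union bound over pairs of representatives completes the argument. Full proofs are in Appendix B.

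### 3.3 Sharper dependence control

Under (B2), the bound can also exploit a small $K_\rho$. Fix a countable *dictionary* $u_i\in\mathbb R^n$ with lengths $\ell_i$ satisfying $\sum_ie^{-\ell_i}\le1$. For every $w$, fix a finite representation $w=\sum_ic_iu_i+e_w$ and put
$$A_w=\sum_i|c_i|\,\|u_i\|_2\sqrt{x_w+\ell_i},\qquad M_w=\sum_i|c_i|\,\|u_i\|_{(x_w+\ell_i)}+\|e_w\|_1.$$

The same representation defines a second estimator. Form the block sums $\sum_{t\in I_j}u_tf(X_t)$ and discard the $\lceil7x\rceil$ largest in absolute value, or all of them if there are fewer. Let $T_x(u,f)$ be the sum of the rest. For $h,h'\in\mathcal H_w$ with fixed representatives $g,g'$, put
$$\hat T_w(h,h')=\sum_ic_iT_{p_i}(u_i,L_g-L_{g'}),\qquad p_i=\ell(g)+\ell(g')+\ell_i+\log(10/\delta).$$
The *trimmed estimator* is
$$\tilde h_w\in\arg\min_{h\in\mathcal H_w}\max_{h'\in\mathcal H_w}\hat T_w(h,h').$$
The extrema exist because there are at most $e^{D_w}$ representatives.

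**Theorem 3.2.** *Assume (H), (B2), and (B3) with $\kappa_3\le\infty$. Let $\bar K=\min\{K_\rho,m\}$. With probability at least $1-2\delta$, for all $w\in\mathcal W$,*
$$\mathcal E_w(\hat h_w)\lesssim\operatorname{app}(w)+\kappa_2\bar KA_w^2+\min\{M_w,\kappa_3M_w^2\},\tag{3}$$
$$\mathcal E_w(\tilde h_w)\lesssim\operatorname{app}(w)+\kappa_2\big(\bar KA_w^2+M_w^2\big).\tag{4}$$

Taking a net of $\mathcal W$ as the dictionary in (3) recovers the theorem of BN (Appendix B.4). Other dictionaries can do much better. In (4), the term $M_w$ is squared without any sup-norm condition. A suitable dictionary gives the following bound.

**Corollary 3.3.** *Assume (H) and (B2), and fix $\psi$. There are a dictionary and representations, not depending on the process, such that with probability at least $1-2\delta$,*
$$\forall w\in\mathcal W:\quad\mathcal E_w(\tilde h_w)\lesssim\operatorname{app}(w)+\kappa_2m\Big\{\|w\|_{[x_w]}^2+\Gamma\big(\mathcal W/\sqrt\psi\big)^2\psi(w)\Big\}.$$
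*Here the norm and the width are computed with blocks of length one.*

### 3.4 Lower bounds for arbitrary weight classes

Fix $n$, $m$, $\delta$, a number $D\ge1$, and a class $\mathcal W$ of nonnegative weights. A *problem* consists of a loss and classes $\mathcal H\subset\mathcal F$ such that (H) holds with $\mathcal H_w=\mathcal H$, $D_w=D$ and $\nu_w=1/n$.

Call $\psi$ *attainable under* (B$i$) if every problem admits a possibly randomized, $\mathcal F$-valued procedure $(\check h_w)_{w\in\mathcal W}$ with the following property. For every process with independent blocks that satisfies (B$i$) with $\kappa_i=32$, with probability at least $1-2\delta$,
$$\mathcal E_w(\check h_w)\le\psi(w)\quad\text{for all }w\in\mathcal W\text{ with }h_w^*\in\mathcal H.$$
These processes have $\beta(m)=0$, and hence $m_\beta\le m$.

**Theorem 3.4.** *There is a numerical $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $x=D+\log(e/\delta)$.*

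*(i) If $\psi$ is attainable under (B1), then*
$$\Lambda(\mathcal W/\psi)+\sup_{w\in\mathcal W}\frac{\|w\|_{(x)}}{\psi(w)}\lesssim1.$$

*(ii) If $D\ge\log n$ and $\psi$ is attainable under (B2) or (B3), then*
$$\Gamma\big(\mathcal W/\sqrt\psi\big)^2+\sup_{w\in\mathcal W}\frac{\|w\|_{[x]}^2}{\psi(w)}\lesssim1.$$

These conditions are also sufficient, up to a constant factor in $\psi$. Indeed, $\|w\|_{(x)}$ and $\|w\|_{[x]}^2$ are at least $1/n$, so they absorb $\nu_w$. Theorem 3.1 then gives sufficiency under (B1) and (B3) for every $m$. Corollary 3.3 gives sufficiency under (B2) for $m=1$.

The models proving (ii) satisfy all assumptions of BN with numerical constants, up to a rescaling of the loss. The condition $D\ge\log n$ only makes room for one real parameter.

## 4 Rates for selected weight classes

Throughout this section, weights are nonnegative. Let $\operatorname{TV}(w)=\sum_{t=1}^n(w_t-w_{t-1})_+$, with $w_0=0$. For unimodal weights, this equals $\|w\|_\infty$.

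**Proposition 4.1.** *We have $\Lambda(\mathcal W/\psi)\lesssim1$ in each of the following cases.*

*(i) $\mathcal W$ consists of all nondecreasing probability vectors, and $\psi(w)=m\|w\|_\infty$.*

*(ii) $\mathcal W$ consists of all probability vectors, and $\psi(w)=m\operatorname{TV}(w)\log(en)$.*

The table lists the resulting bounds and two consequences of Section 3.3. We omit $\operatorname{app}(w)$ and the factor $\kappa_i$, and write $r_w=\|w\|_\infty(x_w+\log n)$. Derivations are in Appendix C.

| Weight class | Condition | Estimator | Learning error |
|---|---|---|---|
| All nondecreasing | (B1) | ERM | $m\Vert w\Vert_\infty x_w$ |
| All probability vectors | (B1) | ERM | $m\Vert w\Vert_\infty x_w+m\operatorname{TV}(w)\log(en)$ |
| All nondecreasing | (B2) | Trimmed | $m\Vert w\Vert_2^2(x_w+\log n)$ |
| All unimodal | (B2) | Trimmed | $\bar Kr_w+m^2r_w^2$ |

The last row covers every scheme whose weights decrease with age, at every forecast origin. If $K_\rho\lesssim1$, it is of order $r_w$ once $m^2r_w\le1$. This applies to the neural networks considered by BN, for which their leading term carries the factor $m_\beta$.

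**Example 4.2 (A gain of order $n$).** Let $\mathcal W$ consist of the nondecreasing probability vectors with $\|w\|_\infty\le2/n$. Then $B_{\mathcal W}\le2$, and every effective sample size $\|w\|_2^{-2}$ is at least $n/2$. Nevertheless $K_w\gtrsim n$ (Appendix C), so (1) forces $r^2\gtrsim1$. Theorem 3.1 gives the rate $mx_w/n$ for the same estimator.

**Example 4.3 (ERM is suboptimal under (B2)).** Let $n\ge4$, and let $\mathcal W$ consist of the uniform weights on sets that omit at most $\sqrt n$ observations. For $m=1$ and $\psi=1/n$,
$$\Gamma\big(\mathcal W/\sqrt\psi\big)\le\frac2{\sqrt n}\Big(\mathbb E\Big|\sum_t\varepsilon_t\Big|+\sqrt n\Big)\le4.$$
The trimmed estimator therefore has rate $x_w/n$.

Now take iid pairs $(Z_t,Y_t)$, where $Z_t$ is Bernoulli with mean $n^{-1/2}$ and $Y_t$ is an independent uniform sign. Use the loss $(y-h(z))^2/4$ and $\mathcal H=\{0,\,z\mapsto z\}$. Then $h_w^*=0$ and (B2) holds with $\kappa_2=8$. With probability tending to one, the pair $(1,1)$ occurs and the pair $(1,-1)$ occurs at most $\sqrt n$ times. For the weight that omits the latter pairs, ERM selects $z\mapsto z$ and has error $n^{-1/2}/4$.

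## 5 Discussion

The price of uniformity is a width of the weight class. Since widths do not change under convex hulls, mixtures of normalized weighting schemes can be added at no further cost. The drift error does not depend on the estimator, so these bounds can be combined with the drift analysis of BN.

Our optimality statements concern a budget on the block length $m$. We do not claim that Theorem 3.2 is optimal under a joint budget on $m$ and $K_\rho$. Under (B2) alone, the exact rate for general weight classes and $m>1$ also remains open. Finally, we give no efficient algorithm for the trimmed estimator.

## A Preliminary results

### A.1 Coupling

Berbee's (1979) lemma provides a process $X^*$ with three properties. Each block has the same law as in $X$. The odd blocks are independent, and so are the even blocks. Finally, $\mathbb P(X^*\ne X)\le(n/m)\beta(m)\le\delta$.

It therefore suffices to prove the upper bounds for $X^*$ with probability $1-\delta$. We write $X$ for $X^*$ in these proofs.

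### A.2 Concentration over a weight class

**Lemma A.1.** *For $p\ge1$ and $a\in[-1,1]^n$, with $V$ nonnegative in the first inequality,*
$$\|\Phi_a(\varepsilon)\|_{L_p}\le4\Lambda(V)+8\sup_{v\in V}\|v\|_{(p)},\qquad \|\Psi_a(\varepsilon)\|_{L_p}\le2\Gamma(V)+8\sup_{v\in V}\|v\|_{[p]}.$$

*Proof.* Let $A\subset\{-1,1\}^J$ have probability at least $1/2$. Let $y$ be the Euclidean projection of $\varepsilon$ onto $\operatorname{conv}A$. Put $z=\varepsilon-y$ and $N=\|z\|_2^2/4$, and note that $|z_j|\le2$. The convex distance inequality (Talagrand, 1995, Theorem 4.1.1) gives $\mathbb Ee^{N/4}\le1/\mathbb P(A)\le2$. Since $s^p\le(p/e)^pe^s$ for $s\ge0$, we get $\|N\|_{L_p}\le3p$.

For the first bound, take $A=\{\Phi_{a/2}\le2\Lambda(V)\}$, which has probability at least $1/2$ by Markov's inequality. By convexity, $\Phi_{a/2}(y)\le2\Lambda(V)$. For every $v\in V$,
$$\begin{aligned}|S_v^a(\varepsilon)|-Q_v^a&\le\big(|S_v^a(y)|-\tfrac12Q_v^a\big)+\sum_tv_t\big(|a_tz_{j(t)}|-\tfrac12a_t^2\big)\\&\le2\Phi_{a/2}(y)+\tfrac12\sum_j\bar v_jz_j^2\\&\le4\Lambda(V)+2\|v\|_{(N)}.\end{aligned}$$
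Now use $\|v\|_{(N)}\le(1+N/p)\|v\|_{(p)}$.

For the second bound, take $A=\{\Psi_a\le2\Gamma(V)\}$. Then
$$|S_v^a(\varepsilon)|\le2\Gamma(V)+\sum_j\bar v_j|z_j|\le2\Gamma(V)+2\|v\|_{[N]},$$
and we conclude in the same way. ∎

Write $\mathbb G_vf=\sum_tv_t\{P_tf-f(X_t)\}$.

**Lemma A.2.** *Let $|f|\le1$, $p\ge1$ and $\eta\in(0,1]$. Then, with $V$ nonnegative in (5),*
$$\Big\|\sup_{v\in V}(\mathbb G_vf-\eta P_vf^2)_+\Big\|_{L_p}\lesssim\eta^{-1}\Big\{\Lambda(V)+\sup_{v\in V}\|v\|_{(p)}\Big\},\tag{5}$$
$$\Big\|\sup_{v\in V}|\mathbb G_vf|\Big\|_{L_p}\lesssim\|f\|_\infty\Big\{\Gamma(V)+\sup_{v\in V}\|v\|_{[p]}\Big\}.\tag{6}$$

*Proof.* By the triangle inequality, we may restrict all sums to the union $I$ of the blocks of one parity. For $|g|\le1$ and $\lambda\in(0,1]$, put
$$U_t(g,\lambda)=P_tg-g(X_t)-\lambda\{P_tg^2+g(X_t)^2\},\qquad Z(g,\lambda)=\sup_v\Big(\sum_{t\in I}v_tU_t(g,\lambda)\Big)_+.$$
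Let $X'$ be an independent copy of $X$. Apply Jensen's inequality, and then exchange the $j$th blocks of $X$ and $X'$ whenever $\varepsilon_j=-1$. This bounds $\|Z(g,\lambda)\|_{L_p}$ by the $L_p$ norm of
$$\sup_v\Big(\sum_{t\in I}v_t\big[\varepsilon_{j(t)}\{g(X_t')-g(X_t)\}-\lambda\{g(X_t')^2+g(X_t)^2\}\big]\Big)_+.$$
Set $a_t=\lambda\{g(X'_t)-g(X_t)\}/2$ on $I$ and $a_t=0$ elsewhere. The last display is at most $(2/\lambda)\Phi_a(\varepsilon)$. Conditioning on $X,X'$ gives
$$\|Z(g,\lambda)\|_{L_p}\le\frac2\lambda\sup_a\|\Phi_a(\varepsilon)\|_{L_p}.$$
Since $f^4\le f^2$,
$$\begin{aligned}P_tf-f(X_t)-\eta P_tf^2&=U_t(f,\eta/4)+\tfrac\eta4\{f(X_t)^2-3P_tf^2\}\\&\le U_t(f,\eta/4)+\tfrac\eta2U_t(-f^2,1/2).\end{aligned}$$
Lemma A.1 now yields (5). The same symmetrization without quadratic terms bounds the restricted supremum in (6), in $L_p$, by $2\|f\|_\infty\sup_a\|\Psi_a(\varepsilon)\|_{L_p}$. Lemma A.1 yields (6). ∎

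### A.3 Plain and trimmed block sums

Write $\sigma(f)=\max_t(P_tf^2)^{1/2}$.

**Lemma A.3.** *Fix $u\in\mathbb R^n$, a bounded $f$, and $x\ge1$. With probability at least $1-10e^{-x}$,*
$$|\mathbb G_uf|\lesssim\sigma(f)\sqrt{\bar Kx}\,\|u\|_2+\|f\|_\infty\|u\|_{(x)},$$
$$|T_x(u,f)-P_uf|\lesssim q:=\sigma(f)\big\{\sqrt{\bar Kx}\,\|u\|_2+\|u\|_{(x)}\big\}.$$

*Proof.* We may assume $q>0$. Let $Y_j=\sum_{t\in I_j}u_tf(X_t)$. Within a block, the covariance of $f(X_s)$ and $f(X_t)$ is at most $\rho(|s-t|)\sigma(f)^2$ in absolute value. Since $\rho\le1$ and $2|u_su_t|\le u_s^2+u_t^2$,
$$\sum_j\operatorname{Var}Y_j\le\bar K\sigma(f)^2\|u\|_2^2\le q^2/x.$$
Call block $j$ *heavy* if $\bar u_j>\|u\|_{(x)}/x$, and *light* otherwise. By the definition of $\|u\|_{(x)}$, there are fewer than $x$ heavy blocks. Their total mass is therefore at most $\|u\|_{(x)}$.

The heavy blocks contribute at most $2\|f\|_\infty\|u\|_{(x)}$ to $|\mathbb G_uf|$. Light blocks satisfy $|Y_j|\le\|f\|_\infty\|u\|_{(x)}/x$. Bernstein's inequality on each parity proves the first bound outside an event of probability $4e^{-x}$.

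For the second bound, let $\tau=2q/x$ and let $\phi$ be the projection onto $[-\tau,\tau]$. Light blocks have $|\mathbb EY_j|\le\tau/2$. Hence
$$\sum_{\rm light}\mathbb P(|Y_j|>\tau)\le\frac{4q^2}{x\tau^2}=x,\qquad \sum_{\rm light}\mathbb E|Y_j-\phi(Y_j)|\le\sum_j\frac{\operatorname{Var}Y_j}{2\tau}\le\frac q4.$$
The heavy blocks satisfy $\sum|\phi(Y_j)-\mathbb EY_j|\le x\tau+q=3q$. Also $\operatorname{Var}\phi(Y_j)\le\operatorname{Var}Y_j$. Bernstein's inequality on the light blocks of each parity thus gives
$$\Big|\sum_j\phi(Y_j)-P_uf\Big|\lesssim q$$
outside an event of probability $4e^{-x}$.

Let $N$ count the light blocks of one parity with $|Y_j|>\tau$. Then $\mathbb Ee^N\le e^{(e-1)x}$, so $\mathbb P(N>3x)\le e^{-x}$. Outside an event of probability $2e^{-x}$, at most $7x$ blocks in total have $|Y_j|>\tau$, and all of them are discarded. In that case
$$\Big|T_x(u,f)-\sum_j\phi(Y_j)\Big|\le\lceil7x\rceil\tau\le16q.\qquad∎$$

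## B Proofs of main results

For $h,h'\in\mathcal H_w$ with representatives $g,g'$, write $F=L_h-L_{h'}$ and $f=L_g-L_{g'}$. Then $\|F-f\|_\infty\le2\nu_w$. If $h=\hat h_w$, we have $\sum_tw_tF(X_t)\le0$, and therefore
$$\mathcal E_w(\hat h_w)-\mathcal E_w(h')\le\mathbb G_wf+4\|w\|_1\nu_w.\tag{7}$$

### B.1 Proof of Theorem 3.1

We may assume that the relevant width is finite.

**(i)** Put $\Lambda=\Lambda(\mathcal W/\psi)$ and $\eta=1/(2\kappa_1)$. For $g,g'\in\mathcal G$, let $p=\ell(g)+\ell(g')+\log(e/\delta)$ and
$$V=\Big\{\frac w{\Lambda\psi(w)+\|w\|_{(p)}}:w\in\mathcal W\Big\}.$$
Shrinking individual vectors cannot increase $\Phi_a$, so $\Lambda(V)\le1$. Also $\sup_v\|v\|_{(p)}\le1$. By (5) and Markov's inequality, with probability at least $1-e^{-p}$,
$$\forall w\in\mathcal W:\quad\mathbb G_wf\le\eta P_wf^2+C\kappa_1\{\Lambda\psi(w)+\|w\|_{(p)}\}.$$
The failure probabilities sum to at most $\delta$ over all pairs $g,g'$.

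For the representatives in (7), we have $p\le2x_w$ and $P_wf^2\le P_wF^2+4\nu_w$. Condition (B1) gives
$$\mathcal E_w(\hat h_w)-\mathcal E_w(h')\le\tfrac12\{\mathcal E_w(\hat h_w)+\mathcal E_w(h')\}+6\nu_w+C\kappa_1\{\Lambda\psi(w)+\|w\|_{(x_w)}\}.$$
Rearrange and take the infimum over $h'\in\mathcal H_w$.

**(ii)** Put $\Gamma=\Gamma(\mathcal W/\sqrt\psi)$, and now normalize $w$ by $\Gamma\sqrt{\psi(w)}+\|w\|_{[p]}$. By (6) and the same union bound, with probability at least $1-\delta$, all weights and their representatives satisfy
$$|\mathbb G_wf|\le C(\|F\|_\infty+2\nu_w)\Delta_w,\qquad\Delta_w=\Gamma\sqrt{\psi(w)}+\|w\|_{[x_w]}.$$
By (B3), Young's inequality and $\nu_w\le1$, the right side is at most
$$\tfrac12\{\mathcal E_w(h)+\mathcal E_w(h')\}+C(\kappa_3\Delta_w^2+\nu_w).$$
Insert this into (7) and rearrange. ∎

### B.2 Proof of Theorem 3.2

Apply Lemma A.3 to every triple $(u_i,g,g')$ with $x=p_i$. The failure probabilities sum to at most $\delta$. For representatives used at $w$, we have $p_i\le2(x_w+\ell_i)$. Moreover, $|\mathbb G_{e_w}f|\le2\|f\|_\infty\|e_w\|_1$ and $|P_{e_w}f|\le\sigma(f)\|e_w\|_1$. Summing over the representation of $w$ gives
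$$|\mathbb G_wf|\lesssim\sigma(f)\sqrt{\bar K}A_w+\|f\|_\infty M_w,\qquad |\hat T_w(h,h')-P_wf|\lesssim\sigma(f)\big(\sqrt{\bar K}A_w+M_w\big).\tag{8}$$
Put $E=\mathcal E_w(h)+\mathcal E_w(h')$. By (B2) and (B3),
$$\sigma(f)\le\sqrt{\kappa_2E}+2\nu_w,\qquad\|f\|_\infty\le\min\{1,\sqrt{\kappa_3E}+2\nu_w\}.$$
Young's inequality turns the first bound in (8) into
$$|\mathbb G_wf|\le E/2+C\big(\kappa_2\bar KA_w^2+\min\{M_w,\kappa_3M_w^2\}+\nu_w\big).$$
Together with (7), this proves (3).

Likewise, the second bound in (8) gives
$$|\hat T_w(h,h')-\mathcal E_w(h)+\mathcal E_w(h')|\le E/2+\zeta,\qquad\zeta=C\{\kappa_2(\bar KA_w^2+M_w^2)+\|w\|_1\nu_w\}.$$
For every $h\in\mathcal H_w$, the definition of $\tilde h_w$ and $\mathcal E_w\ge0$ now yield
$$\tfrac12\mathcal E_w(\tilde h_w)-\tfrac32\mathcal E_w(h)-\zeta\le\hat T_w(\tilde h_w,h)\le\max_{h'}\hat T_w(h,h')\le\tfrac32\mathcal E_w(h)+\zeta.$$
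Hence $\mathcal E_w(\tilde h_w)\le6\mathcal E_w(h)+4\zeta$, which proves (4). ∎

### B.3 Proof of Corollary 3.3

By (2), $\sqrt{\bar K}A_w+M_w\le2\sqrt m(A_w+\|e_w\|_1)$. From now on, compute $\|\cdot\|_{[x]}$ and $\Gamma$ with blocks of length one. Let $U=\mathcal W/\sqrt\psi$ and assume $\Gamma=\Gamma(U)<\infty$. By (4), it suffices to find representations with
$$A_w+\|e_w\|_1\lesssim\|w\|_{[x_w]}+\Gamma\sqrt{\psi(w)}.\tag{9}$$

Theorem 1.1 of Bednorz and Latała (2014) gives $U\subset U_1+U_2$ with
$$\sup_{z\in U_1}\|z\|_1\lesssim\Gamma,\qquad\mathbb E\sup_{y\in U_2}\langle y,G\rangle\lesssim\Gamma,$$
where $G$ is standard Gaussian. The majorizing measure theorem (Talagrand, 2014, Chapter 2) then provides sets $N_k$, $k\ge0$, with $|N_k|\le2^{2^k}$ and the following property. For every $y\in U_2$, the nearest points $y_k\in N_k$ satisfy $\sum_k2^{k/2}\|y-y_k\|_2\lesssim\Gamma$.

The norm $\|\cdot\|_{[x]}$ is the support function of the intersection of a cube and a ball. By duality,
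$$\|y\|_{[x]}=\min_{y^\circ}\{\|y-y^\circ\|_1+\sqrt x\,\|y^\circ\|_2\}.$$
Level $k$ of the dictionary consists of the differences $N_{k+1}-N_k$ and, for each $y\in N_k$, one minimizer $y^\circ$ at $x=2^k$. It has at most $16^{2^k}$ elements. Give each the length $5\cdot2^k$, so that $\sum_ie^{-\ell_i}\le1$.

Write $u=w/\sqrt{\psi(w)}=z+y$ with $z\in U_1$ and $y\in U_2$. Choose $k_0$ with $x_w\le2^{k_0}<2x_w$, and $k_1>k_0$ with $\|y-y_{k_1}\|_1\le\Gamma$. Then
$$u=y_{k_0}^\circ+\sum_{k_0\le k<k_1}(y_{k+1}-y_k)+\big[(y_{k_0}-y_{k_0}^\circ)+(y-y_{k_1})+z\big].$$
Multiply by $\sqrt{\psi(w)}$ and take the bracket as the remainder. Since $x_w+5\cdot2^k\le6\cdot2^k$ for $k\ge k_0$,
$$\frac{A_w+\|e_w\|_1}{\sqrt{\psi(w)}}\lesssim\|y_{k_0}\|_{[2^{k_0}]}+\Gamma\le\|u\|_{[2^{k_0}]}+\|z\|_1+2^{k_0/2}\|y-y_{k_0}\|_2+\Gamma.$$
The right side is at most $C(\|u\|_{[x_w]}+\Gamma)$, which proves (9). ∎

### B.4 Recovering the theorem of Brock and Nagler

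Assume the hypotheses of that theorem and take $m=m_\beta$. In the notation of BN, $C_1=\sup_w\|w\|_1$, and $\mathcal H_v(\epsilon_{\mathcal W})$ is the union of the $\mathcal H_w$ with $\|w-v\|_1\le\epsilon_{\mathcal W}$. Their complexity is
$$K_v=4+\log N_1(\epsilon_{\mathcal W},\mathcal W)+2\log N_\infty\big(\|v\|_2^2/(32C_1),\mathcal H_v(\epsilon_{\mathcal W})\big).$$

Use a minimal $\epsilon_{\mathcal W}$-net as the dictionary, with equal lengths, and write $w=v+e_w$ for a nearest net point $v$. Their choice of radius and their Lipschitz condition on $r$ give $\|e_w\|_1\le\|v\|_2^2$ and $r:=r(\|v\|_2)\le2r(\|w\|_2)$. Let $\mathcal G$ be the union over net points of the covers appearing in $K_v$. Then (H) holds with $D_w=K_v$ and $\|w\|_1\nu_w\le\|v\|_2^2$. Their approximation condition gives $\operatorname{app}(w)\lesssim r^2$.

Put $\lambda=1+\log(1/\delta)/K_v$ and $M=mB_{\mathcal W}K_v\|v\|_2^2$. By (2),
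$$A_w^2\lesssim\lambda K_v\|v\|_2^2,\qquad\min\{M_w,\kappa_3M_w^2\}\lesssim\lambda^2\min\{M,\kappa_3M^2\}+\|v\|_2^2.$$
Condition (1) at $v$ implies both $r^2\ge C_{\mathcal P}^2K_\rho K_v\|v\|_2^2$ and $r^2\ge\min\{2M,M^2/C_\infty^2\}$. Here $C_\infty$ is their constant for $\mathcal H_v(\epsilon_{\mathcal W})\supset\mathcal H_w$. Thus (3) gives
$$\mathcal E_w(\hat h_w)\lesssim\lambda^2r^2\lesssim r(\|w\|_2)^2\log^2(1/\delta).$$
To pass to the $L_2$ norm under any of their comparable laws $P$, use that for $h\in\mathcal H_w$,
$$\|\hat h_w-h_w^*\|_{L_2(P)}\le C_{\mathcal P}\{\mathcal E_w(\hat h_w)^{1/2}+\mathcal E_w(h)^{1/2}\}+\|h-h_w^*\|_\infty.$$

### B.5 Proof of Theorem 3.4

All models have $X_t=(Z_t,Y_t)$ and loss $(y-h(z))^2/4$, with $|y|,|h|\le1$. Unless stated otherwise, $\mathcal F$ contains all such predictors. It is always convex, so $\mathcal E_w(h)\ge P_w(h-h_w^*)^2/4$. Consequently, for every probability vector $w$,
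$$|L_h-L_{h'}|\le|h-h'|,\qquad P_w(h-h')^2\le8\{\mathcal E_w(h)+\mathcal E_w(h')\}.\tag{10}$$
In particular, (B1) always holds.

In Steps 1 and 2, monotone convergence allows us to assume that $\mathcal W$ is finite. The supremum over $a$ in each width is then attained. We draw a hidden parameter $\varepsilon$ uniformly from $\{-1,1\}^J$. Given $\varepsilon$, the signs $\xi_j$ are independent with means $\varepsilon_j/4$. Then $\xi$ is uniform, and given $\xi$, the $\varepsilon_j$ are independent with means $\xi_j/4$. A failure probability above $2\delta$ under this prior implies the same for some fixed $\varepsilon$. We condition on any internal randomness of the procedure.

**Step 1: the offset width.** Let $V=\mathcal W/\psi$, let $a$ attain $\Lambda=\Lambda(V)$, and omit the superscript $a$. Take $Z_t=a_t$ and $Y_t=\xi_{j(t)}$. Let $\mathcal F=\{z\mapsto\theta z:|\theta|\le1/8\}$, and let $\mathcal H$ consist of its two endpoints. Then
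$$4P_wL_\theta=1-\theta S_w(\varepsilon)/2+\theta^2Q_w.$$
For $v=w/\psi(w)$, choose a sign $s_v=s_v(\xi)$ with $s_v\check\theta_w\le0$, where $\check\theta_w$ is the output of the procedure. Put
$$T=\max_{v\in V}\big(s_vS_v(\varepsilon)-Q_v/2\big)_+.$$
Suppose $T>0$ and consider a maximizing $w$. Since $s_vS_w(\varepsilon)>Q_w/2$, the optimal parameter is $s_v/8$, so $h_w^*\in\mathcal H$. Four times its risk is at most $1-s_vS_w(\varepsilon)/32$. Four times the risk of $\check\theta_w$ is at least $1$. Therefore
$$\mathcal E_w(\check h_w)\ge\psi(w)T/128.\tag{11}$$

Among variables in $[-1,1]$ with a given mean, a sign maximizes the expectation of every convex function. Given $\xi$, the variable $T$ is convex in $\varepsilon$. Its mean thus cannot increase if we replace $\varepsilon$, one coordinate at a time, by $\xi/4+3\varepsilon'/4$, where $\varepsilon'$ is an independent uniform sign vector. Averaging over $\pm\varepsilon'$ gives
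$$\begin{aligned}\mathbb ET&\ge\tfrac12\mathbb E\max_v\Big(\tfrac34|S_v(\varepsilon')|-\tfrac14|S_v(\xi)|-\tfrac12Q_v\Big)_+\\&\ge\tfrac12\mathbb E\Big[\tfrac34\Phi_a(\varepsilon')-\tfrac14\Phi_a(\xi)\Big]=\Lambda/4.\end{aligned}$$

In Definition 2.1, the vector equal to $1/2$ on one block and $0$ elsewhere shows that $\|v\|_{(1)}\le4\Lambda$ for all $v\in V$. Since $T\le2\Phi_{a/2}(\varepsilon)$, Lemma A.1 gives $\|T\|_{L_2}\le136\Lambda$. By the Paley–Zygmund inequality, $T\ge\Lambda/8$ with probability at least a numerical constant. For small $\delta_0$, attainability and (11) force $\Lambda\le1024$.

**Step 2: the width.** Let $V=\mathcal W/\sqrt\psi$ and let $a$ attain $\Gamma=\Gamma(V)$. Take a constant $Z_t$, $Y_t=a_t\xi_{j(t)}$, and $\mathcal H=\mathcal F=[-1,1]$. Then (H) holds because $D\ge\log n$, and (10) gives (B3). Since $h_w^*=S_w^a(\varepsilon)/4$,
$$\max_w\frac{\mathcal E_w(\check h_w)}{\psi(w)}=\frac{T(\varepsilon)^2}{64},\qquad T(\varepsilon)=\max_w\frac{|S_w^a(\varepsilon)-4\check h_w|}{\sqrt{\psi(w)}}.$$

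Let $\varepsilon''$ be a conditionally independent copy of $\varepsilon$ given $\xi$. Then $T(\varepsilon)$ and $T(\varepsilon'')$ have the same law, and their sum is at least $R=\Psi_a(\varepsilon-\varepsilon'')$. Unconditionally, the differences $\varepsilon_j-\varepsilon_j''$ are independent and symmetric, with mean absolute value $15/16$. Jensen's inequality gives $\mathbb ER\ge15\Gamma/16$.

The Kahane–Khintchine inequality gives $\|R\|_{L_2}\le2\|\Psi_a(\varepsilon)\|_{L_2}\lesssim\Gamma$. By Paley–Zygmund, $T(\varepsilon)\ge\Gamma/8$ with probability at least a numerical constant. Attainability forces $\Gamma\le64$.

**Testing tools.** The remaining steps concern one fixed $w\in\mathcal W$. Signs with means $\pm\mu$, $|\mu|\le1/4$, have Kullback–Leibler divergence at most $3\mu^2$. If $N$ laws have pairwise divergences at most $b$, every test has worst-case error probability at least $e^{-b}/4$ for $N=2$, and at least $1-(b+\log2)/\log N$ in general (Tsybakov, 2009, Chapter 2). Finally, greedy packing and Hoeffding's inequality give a set $\Omega_d\subset\{-1,1\}^d$ with $|\Omega_d|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$.

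**Step 3: the norm $\|w\|_{(x)}$.** Give the $k$ heaviest blocks labels in $\{1,\dots,d\}$, and give the other blocks the label $0$. Let $Z_t$ be the label of block $j(t)$. For $\omega\in\{-1,1\}^d$ and $\omega_0=0$, let the responses in a block with label $z$ all equal one sign with mean $\omega_z/4$, independently across blocks. The class $\mathcal H$ of the $2^d$ functions $z\mapsto\omega_z/4$ contains the regression function. If $\check h_w(z)$ misses the sign of $\omega_z$, the learning error is increased by at least $1/64$ times the mass with label $z$.

First take $d=1$ and $k=\min\{J,\lfloor\log(1/\delta)\rfloor\}$. The divergence is at most $\frac12\log(1/\delta)$. For some $\omega$, the sign is thus missed with probability at least $\sqrt\delta/4>2\delta$. Hence $\|w\|_{(k)}\le64\psi(w)$.

Next take $d=k=\min\{J,\lfloor D\rfloor\}$, with distinct labels and uniform $\omega$. Each sign is missed with probability at least $3/8$. The missed mass lies in $[0,\|w\|_{(k)}]$, so it is at least $\frac3{16}\|w\|_{(k)}$ with probability at least $3/16$. Again $\|w\|_{(k)}\lesssim\psi(w)$.

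The two cases give $\|w\|_{(x)}\lesssim\psi(w)$. With Step 1, this proves (i).

**Step 4: the norm $\|w\|_{[x]}$.** For $b\ge1$, let $s$ attain the maximum defining $\|w\|_{[b]}$, and put $\theta=\|w\|_{[b]}/8$. Block $j$ repeats one pair $(Z,Y)$, independently across blocks. Here $Z$ is uniform on $\{1,\dots,d\}$, and $Y$ is a sign with conditional mean $s_j\omega_Z/8$, where $\omega\in\Omega_d$. Then $h_w^*$ belongs to $\mathcal H=\{z\mapsto\theta\omega_z:\omega\in\Omega_d\}$.

Distinct members of $\mathcal H$ have sup-distance $2\theta$ and $L_2$ distance at least $\theta$. Thus (10) gives (B3) with $\kappa_3=32$ for all weights. The pairwise divergences are at most $3b/64$. If the member of $\mathcal H$ nearest to $\check h_w$ in $L_2$ is not $h_w^*$, then $\mathcal E_w(\check h_w)\ge\theta^2/16$.

For $d=1$ and $b=\log(1/\delta)$, this happens for some $\omega$ with probability at least $\sqrt\delta/4$. For $d=b=\lfloor D\rfloor\ge45$, it happens for some $\omega$ with probability at least $1/2$. If $D<45$, the first case suffices. Hence $\|w\|_{[x]}^2\lesssim\psi(w)$.

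Since (B3) implies (B2), Steps 2 and 4 prove (ii). ∎

## C Weight families

### C.1 Proof of Proposition 4.1

**(i)** If $w$ is nondecreasing, $w/\|w\|_\infty$ is a convex combination of indicators of the windows $\{k,\dots,n\}$. It suffices to show that these indicators have offset width at most $5m/4$.

Fix $a$, and put $b_j=\sum_{t\in I_j}a_t$ and $q_j=\sum_{t\in I_j}a_t^2$. Then $b_j^2\le mq_j$. Since $\cosh s\le e^{s^2/2}$, for either sign the process
$$\exp\Big\{\frac2m\sum_{j\ge k}(\pm\varepsilon_jb_j-q_j)\Big\},\qquad k=J+1,J,\dots,1,$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, the maximum of the inner sum exceeds $s$ with probability at most $e^{-2s/m}$. Its mean is thus at most $m/2$ for each sign. A window contains at most one incomplete block, which contributes at most $\sum_t(|a_t|-a_t^2)\le m/4$.

**(ii)** For one nonnegative vector $v$, Cauchy–Schwarz gives $\mathbb ES_v^a(\varepsilon)^2\le\|v\|_{(1)}Q_v^a$. Since $(|S|-Q)_+\le S^2/(4Q)$, we get $\Lambda(\{v\})\le\|v\|_{(1)}/4$. For finite $V$, apply Lemma A.1 to each singleton with $p=\log(e|V|)$. This yields
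$$\Lambda(V)\le9|V|^{1/p}\max_{v\in V}\|v\|_{(p)}\le9e\max_{v\in V}\|v\|_{(p)}.$$
There are at most $n^2$ interval indicators, so by (2) their offset width is at most $Cm\log(en)$.

Finally, $w=\int_0^\infty\mathbf 1\{w>s\}\,ds$. If the level set $\{t:w_t>s\}$ consists of $k(s)$ maximal intervals, then $\int k(s)\,ds=\operatorname{TV}(w)$. Thus $w/\operatorname{TV}(w)$ is a convex combination of interval indicators. ∎

### C.2 The table

The first two rows follow from Theorem 3.1(i), Proposition 4.1 and (2).

For the third row, take $\psi(w)=\|w\|_2^2$ in Corollary 3.3. The projection of a standard Gaussian vector onto the cone of nondecreasing sequences has mean squared norm $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so $\Gamma(\mathcal W/\sqrt\psi)^2\lesssim\log(en)$.

For the last row, use the interval indicators as the dictionary, with $\ell_i=2\log n$. The level sets of a unimodal $w$ are intervals and represent $w$ with $e_w=0$. By Cauchy–Schwarz and (2),
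$$A_w=\sqrt{x_w+2\log n}\int_0^{\|w\|_\infty}|\{t:w_t>s\}|^{1/2}\,ds\le\sqrt{2r_w},\qquad M_w\le2mr_w.$$
Now apply (4).

### C.3 The entropy in Example 4.2

Start from $w_t=(2t-1)/n^2$ and let $d=\lfloor n/2\rfloor$. For $\omega\in\Omega_d$, move mass $n^{-2}$ from coordinate $2i$ to coordinate $2i-1$ whenever $\omega_i=1$. This gives at least $e^{d/8}$ members of $\mathcal W$ with pairwise $\ell_1$ distances at least $d/(2n^2)$.

The uniform weight belongs to $\mathcal W$, so $\epsilon_{\mathcal W}\le n^{-3/2}$. For large $n$, the distances above exceed $2\epsilon_{\mathcal W}$. Hence $K_w\ge\log N_1(\epsilon_{\mathcal W},\mathcal W)\ge d/8\gtrsim n$.
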